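# Arnoldi based methods for severely ill-posed problems: a spectral criterion and a Runge phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an injective compact operator whose singular values halve within a bounded number of steps. We prove that GMRES, stopped by the discrepancy principle with a sufficiently large constant, is a regularization method if and only if $z(A-z)^{-1}$ is uniformly bounded on a family of circles, one in each dyadic annulus about the origin. If this condition fails, no method that works in the same Krylov subspaces and leaves a residual of the order of the noise is a regularization method. For geometrically separated eigenvalues, the condition says that the eigenvectors form a Schauder basis. We also find a Runge phenomenon for a family of exponential kernels. For the BAART operator with exact data, the GMRES iterates are unbounded unless the solution is analytic in the open interval, and they converge if it is analytic in a sufficiently large disc.

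**Keywords.** Severely ill-posed problem, Compact operator, GMRES, Discrepancy principle, Schauder basis, Runge phenomenon.

## 1 Introduction

Let $A$ be an injective compact operator on an infinite dimensional complex Hilbert space $\mathcal H$. We want to solve

$$Af=g \tag{1}$$

from data $b$ with $\|b-g\|\le\delta$. The Arnoldi based methods (GMRES, FOM, range restricted GMRES, Arnoldi-Tikhonov) take their approximations from $\operatorname{span}\{b,Ab,A^2b,\dots\}$ and never apply $A^*$.

For conjugate gradient type methods with self-adjoint operators, and hence for LSQR, there is a well developed regularization theory [10]. Much less is known for GMRES. Calvetti, Lewis and Reichel [4] proved its regularizing property under the assumption that the iteration for exact data ends after finitely many steps. Jensen and Hansen [12] found that its success depends strongly on the problem, and related this to the mixing of left and right singular vectors; see also [7]. Whether $f$ lies in the closed Krylov subspace is studied in [5, 6], but that property alone does not control the iterates or the noise. Recent lower bounds for algorithms without the adjoint are given in [9].

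Our starting point is the paper of Novati [14]. He observed that the Arnoldi based methods compete with LSQR on the BAART equation [2],

$$\int_0^\pi e^{x\cos y}f(y)\,dy=\frac{2\sinh x}{x},\qquad 0\le x\le \frac\pi2, \tag{2}$$

although its operator is far from normal. He proposed the Hilbert-Schmidt property as the explanation: [14, Th. 9] asserts that the GMRES iterates for exact data then converge, and [14, Th. 15] that the residuals inherit the summability of the singular values. The proof of the first assertion passes from convergence of the residuals to convergence of the iterates, which is not justified for a compact operator. We shall see that the assertion fails for the operator of (2) itself. Two questions therefore remain: for which operators do these methods regularize, and why do they succeed on (2)?

We answer the first question for the discrepancy principle and for operators whose singular values satisfy

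$$\sigma_{j+d}\le\tfrac12\sigma_j\qquad\text{for some fixed }d\text{ and all }j. \tag{3}$$

This covers $\sigma_j\asymp e^{-cj}$, $\sigma_j\asymp1/j!$ and the operator of (2). Theorem 10 gives a dichotomy governed by one resolvent condition. If the condition holds, GMRES with a sufficiently large discrepancy constant regularizes, with optimal order on the range of every $A^k$, and its residuals for exact data are $O(\sigma_{m+1})$. If it fails, no selection from the Krylov subspaces with residual $O(\delta)$ converges for all solutions, even with an inner Tikhonov regularization. Under additional separation hypotheses, Corollary 11 expresses the condition through the eigenvectors or the singular vectors.

The answer to the second question lies in the solution $f(y)=\sin y$. The operator of (2) violates the resolvent condition, and its GMRES iterates for exact data are unbounded whenever $f$ is not analytic in $(0,\pi)$. For $f=\sin$, however, GMRES stopped at the residual level $\delta^{1-\varepsilon}$ has error $O(\delta^{1/2-2\varepsilon})$, whereas LSQR stopped at the same level has error at least $c|\log\delta|^{-3/2}$.

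Section 2 fixes the notation. Sections 3 and 4 prove the sufficiency and the necessity of the resolvent condition. Section 5 treats a family of kernels that contains (2).

## 2 Krylov subspaces and spectral projections

Inner products are linear in the first argument. We write $Av=\sum_j\sigma_j\langle v,\varphi_j\rangle\psi_j$ for the singular value expansion. The nonzero eigenvalues $\lambda_j$ are ordered by decreasing modulus and repeated according to algebraic multiplicity.

Let $\mathcal K_m=\operatorname{span}\{b,\dots,A^{m-1}b\}$ and $\mathcal K(A,b)=\bigcup_m\mathcal K_m$. The GMRES iterate $f_m$ minimizes $\|b-Av\|$ over $v\in\mathcal K_m$, with $f_0=0$. We write

$$f_m=q_m(A)b,\qquad r_m=b-Af_m=p_m(A)b,\qquad \rho_m=\|r_m\|,$$

where $p_m(z)=1-zq_m(z)$ has degree at most $m$, and we set $\rho_{-1}=\infty$.

The discrepancy principle with constant $\tau$ stops at the first $m$ with $\rho_m\le\tau\delta$. It defines a *regularization method* if, for every $f$, it stops for all small $\delta>0$ and the error tends to zero with $\delta$, uniformly in $\|b-Af\|\le\delta$.

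**Definition 1** *The operator $A$ is Krylov regularizable if for every $f\in\mathcal H$ there is $N>0$ with the following property. Whenever $0<\delta\le1/N$ and $\|b-Af\|\le\delta$, some $v\in\mathcal K(A,b)$ satisfies $\|v\|\le N$ and $\|b-Av\|\le N\delta$.*

This is a weak requirement, since $v$ need not be computable and $N$ may depend on $f$. It holds as soon as one Arnoldi based method, with any parameter choice giving a residual $O(\delta)$, is a regularization method.

For $s,t>0$ define

$$\kappa(s)=1+\sup_{|z|=s}\|z(A-z)^{-1}\|,\qquad \omega(t)=\sup_{t'\ge t}\ \min_{t'\le s\le2t'}\kappa(s), \tag{4}$$

with $\kappa(s)=\infty$ if the circle contains an eigenvalue. Then also $\|A(A-z)^{-1}\|\le\kappa(|z|)$. Since $A$ is compact, $\omega(t)$ is finite for every $t>0$. Our *resolvent condition* is

$$\sup_{t>0}\omega(t)<\infty. \tag{5}$$

Let $\Pi_s$ be the Riesz projection of the eigenvalues with $|\lambda_j|>s$, and let $\chi_s(z)=\prod_{|\lambda_j|>s}(1-z/\lambda_j)$. Thus $\chi_s(A)\Pi_s=0$.

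**Lemma 2** *Let $\kappa(s)<\infty$ and $n=\operatorname{rank}\Pi_s$. For every polynomial $p$ and every $v\in\mathcal H$,*

$$\|p(A)(I-\Pi_s)\|\le\kappa(s)\max_{|z|=s}|p(z)|,\qquad \|\Pi_sv\|\le\frac{\kappa(s)}{s}\|Av\|. \tag{6}$$

*Moreover, with $\sigma_0=\infty$,*

$$\sigma_{n+1}\le s\kappa(s),\qquad \sigma_n\ge s/\kappa(s), \tag{7}$$

*and if $\|b-Af\|\le\delta$, then*

$$\lim_{m\to\infty}\rho_m\le\kappa(s)(\delta+s\|f\|). \tag{8}$$

**Proof.** The formulas

$$p(A)(I-\Pi_s)=\frac1{2\pi i}\oint_{|z|=s}p(z)(z-A)^{-1}dz,\qquad \Pi_s=\frac1{2\pi i}\oint_{|z|=s}(A-z)^{-1}A\,\frac{dz}z$$

give (6), and (7) follows by the min-max principle. Multiplying $\chi_s$ by the Taylor polynomials of $1/\chi_s$, we get polynomials $p$ with $p(0)=1$ and $p(A)\to I-\Pi_s$. Hence $\lim\rho_m\le\|(I-\Pi_s)b\|$, and (6) gives (8). ∎

## 3 Convergence analysis

For an integer $k\ge1$ we measure the smoothness of $f$ by

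$$E_k(f,t)=\inf_{w\in\mathcal H}\big(\|f-A^kw\|+t^k\|w\|\big). \tag{9}$$

This is continuous and nondecreasing in $t$, at most $\|f\|$, and positive if $f\ne0$. The next estimate assumes neither (3) nor (5).

**Proposition 3** *There are constants $c_k,C_k>0$, depending only on $k$, with the following property. Let $\|b-Af\|\le\delta$, where $\delta\ge0$. Let $t>0$, $M\ge1$ and $m\ge0$ satisfy*

$$\omega(c_kt/M)\le M,\qquad \rho_{m-1}>4M\big(\delta+tE_k(f,t)\big). \tag{10}$$

*Then*

$$\|f-f_m\|\le C_kM^3\Big(E_k(f,t)+\frac{\rho_m+\delta}{t}\Big). \tag{11}$$

*If $b=Af$, then also $f_m=Av$ with $\|v\|\le C_kM^3(\|f\|+\|f_m\|)/t$.*

**Proof.** Call a radius $s$ *good* if $\kappa(s)\le M$. We first find a good $s\in[c_kt/M,2c_kt/M]$ such that $|p_m|\le2M$ on $|z|=s$. This is trivial for $m=0$, so let $m\ge1$.

Put $u=r_{m-1}/\rho_{m-1}^2$. Since $r_{m-1}\perp A\mathcal K_{m-1}$, we have $\langle p(A)b,u\rangle=p(0)$ whenever $\deg p<m$. Applying this to $p(\zeta)=(p_m(\zeta)-p_m(z))/(\zeta-z)$ gives

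$$p_m(z)\Phi(z)=1+z\langle(A-z)^{-1}r_m,u\rangle,\qquad \Phi(z):=1+z\langle(A-z)^{-1}b,u\rangle. \tag{12}$$

As $\|r_m\|\|u\|\le1$, it follows that $|p_m\Phi|\le M$ on good circles.

By (10) we can write $f=A^kw+h$ with $4M(\delta+t\|h\|+t^{k+1}\|w\|)\le\rho_{m-1}$. Let $e=b-Af$. Then $\Phi=P+R$, where

$$P(z)=1+\sum_{i=1}^kz^i\langle A^{k+1-i}w,u\rangle,\qquad R(z)=\big\langle(A-z)^{-1}(z^{k+1}Aw+zAh+ze),u\big\rangle .$$

On good circles of radius at most $t$ we have $|R|\le1/4$.

We require $c_k\le4^{-k}$. For $i=1,\dots,k$ take a good circle with radius in $[4^{-i}t,2\cdot4^{-i}t]$. By the maximum principle it contains a point $z_i$ with $|p_m(z_i)|\ge1$, so that $|P(z_i)|\le M+1/4$. The points $0,z_1,\dots,z_k$ are at least $4^{-k}t$ apart. Lagrange interpolation of $(P(z)-1)/z$ therefore gives

$$|P(z)-1|\le C_k'M|z|/t,\qquad |z|\le t.$$

We also require $c_k\le1/(8C_k')$. On a good circle of radius $s\in[c_kt/M,2c_kt/M]$ we then have $|\Phi|\ge1/2$. Hence $|p_m|\le2M$ and $|q_m|\le3M/s$ there.

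Now write

$$f-f_m=\Pi_s(f-f_m)+(I-\Pi_s)\big(p_m(A)f-q_m(A)e\big).$$

By (6), the norm of the right side is at most

$$M(\rho_m+\delta)/s+2M^2E_k(f,s)+3M^2\delta/s,$$

which proves (11). If $b=Af$, take $v=q_m(A)f$. Then $Av=f_m$, and (6) gives $\|v\|\le M\|f_m\|/s+3M^2\|f\|/s$. ∎

**Theorem 4** *Assume (5) and let $M=\sup\omega$.*

*(i) For every $\tau\ge8M$, GMRES with the discrepancy principle is a regularization method. It stops for every $\delta>0$, and at the stopping index*

$$\|f-f_m\|\le C(k,M,\tau)\inf_{t>0}\big(E_k(f,t)+\delta/t\big),\qquad k\ge1. \tag{13}$$

*(ii) For exact data, $f_m\to f$.*

*(iii) If (3) also holds, then $\sigma_j/(4M)\le|\lambda_j|\le4M\sigma_j$ for all $j$, and for exact data $\rho_m\le C(d,M)\,\sigma_{m+1}\|f\|$.*

**Proof.** Let $s\to0$ through good radii. By (6), $(I-\Pi_s)f$ is bounded and its image under $A$ tends to zero. Since $A$ is injective, $\Pi_sf\to f$ weakly. Hence every $A^k$ has dense range and $E_k(f,t)\to0$ as $t\to0$. We record for later use that $\|f-\Pi_sf\|\le ME_1(f,s)\to0$.

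(i) By (8), $\lim\rho_m\le M\delta$, so the iteration stops. If $f=0$, it stops at $f_0=0$. Otherwise choose $t_*$ with $t_*E_k(f,t_*)=\delta$. Then (10) holds, and the error is at most $CE_k(f,t_*)=C\delta/t_*$. Considering $t\ge t_*$ and $t\le t_*$ separately, we obtain (13), whose right side tends to zero with $\delta$.

(ii) By (8), $\rho_m\to0$. If $\rho_m=0$, then $f_m=f$. Otherwise choose $t_m$ with $5Mt_mE_1(f,t_m)=\rho_m$. Then $t_m\to0$, and (11) gives $\|f-f_m\|\le CE_1(f,t_m)\to0$.

(iii) For a good $s\in[\sigma_j/(4M),\sigma_j/(2M)]$, (7) gives $\operatorname{rank}\Pi_s\ge j$, so $|\lambda_j|>s$. For a good $s\in[2M\sigma_{m+1},4M\sigma_{m+1}]$, it gives $n=\operatorname{rank}\Pi_s\le m$, so $|\lambda_{m+1}|\le s$. On this second circle, by (3) and (7),

$$\log|\chi_s|\le4Ms\sum_{j\le n}\sigma_j^{-1}\le8dMs/\sigma_n\le8dM^2.$$

Hence $\rho_m\le\|\chi_s(A)(I-\Pi_s)Af\|\le Me^{8dM^2}s\|f\|$. ∎

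For $f=A^kw$ with $\|w\|\le1$, (13) gives the error $O(\delta^{k/(k+1)})$. No method has a better order on this set. Indeed, for a unit eigenvector $v$ with eigenvalue $\lambda$, both solutions $\pm\lambda^kv$ are compatible with $b=0$ and $\delta=|\lambda|^{k+1}$.

## 4 Necessity of the resolvent condition

A Krylov subspace cannot leave an invariant subspace that contains the data. We use this to turn Definition 1 into a restriction on the invariant subspaces of $A$, which are always taken closed.

Let $T$ be a compact operator on a Hilbert space $\mathcal X$, with an invariant subspace $\mathcal M$. We denote by $T_0$ its restriction to $\mathcal M$, by $T_1$ the operator induced on $\mathcal X/\mathcal M$, and by $r(T)$ its spectral radius. The following notion is a form of the $K$-closedness used in interpolation theory [15].

**Definition 5** *Let $L\ge1$. The subspace $\mathcal M$ is $L$-regular for $T$ if, for every $t>0$, every $h\in\mathcal X/\mathcal M$ has a representative $y\in\mathcal X$ with*

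$$\|Ty\|+t\|y\|\le L\big(\|T_1h\|+t\|h\|\big). \tag{14}$$

**Lemma 6** *Let $\mathcal M$ be $L$-regular and $\gamma=4L$. Then*

$$\gamma^{-1}\sigma_j(T)\le\sigma_j(T_0\oplus T_1)\le\gamma\,\sigma_j(T)\qquad\text{for all }j. \tag{15}$$

*If $z\ne0$, $K\ge1$ and $\|z(T_i-z)^{-1}\|\le K$ for $i=0,1$, then $\|z(T-z)^{-1}\|\le7LK^2$.*

**Proof.** Fix $t>0$, and let $Jh$ be the representative of $h$ that minimizes $\|Ty\|^2+t^2\|y\|^2$. The map $J$ is linear, $(x,h)\mapsto x+Jh$ is an isomorphism from $\mathcal M\oplus(\mathcal X/\mathcal M)$ onto $\mathcal X$, and

$$\|TJh\|+t\|Jh\|\le3L\max(\|T_1h\|,t\|h\|).$$

For $y=x+Jh$ we have $\|h\|\le\|y\|$ and $\|T_1h\|\le\|Ty\|$. If $\|T_0x\|\ge t\|x\|$ and $\|T_1h\|\ge t\|h\|$, then

$$t\|y\|\le\|Ty\|+\|TJh\|+t\|Jh\|\le\gamma\|Ty\|.$$

If instead $\|T_0x\|\le t\|x\|$ and $\|T_1h\|\le t\|h\|$, then

$$\|Ty\|\le t\|y\|+t\|Jh\|+\|TJh\|\le\gamma t\|y\|.$$

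The min-max principle, applied to the singular subspaces of $T_0$ and $T_1$, gives (15).

For the last assertion put $t=|z|$. The operator $T-z$ is invertible because $T_0-z$ and $T_1-z$ are. Given $v\in\mathcal X$, let $h=(T_1-z)^{-1}(v+\mathcal M)$. By (14), $h$ has a representative with $\|Ty\|+t\|y\|\le3LK\|v\|$. Then $v'=v-(T-z)y$ lies in $\mathcal M$ and $\|v'\|\le4LK\|v\|$. The bound follows from $(T-z)^{-1}v=y+(T_0-z)^{-1}v'$. ∎

**Lemma 7** *If $A$ is Krylov regularizable, then its range is dense. Moreover, there are an open ball $\mathcal B\subset\mathcal H$ and a constant $L$ such that every invariant subspace meeting $\mathcal B$ is $L$-regular for $A$.*

**Proof.** Take $b=Af$ and let $\delta\to0$ in Definition 1. We get bounded vectors $v_\delta$ in the range of $A$ with $Av_\delta\to Af$. They converge weakly to $f$, so the range is dense.

For an integer $N$, let $F_N$ be the set of $f$ for which the requirement of Definition 1 holds for all $0<\delta\le1/N$ and all $b$ with $\|b-Af\|<\delta$. Because this inequality is strict, $F_N$ is closed. By Baire's theorem, some $F_N$ contains a ball with centre $f_*$ and radius $2\eta$. Let $\mathcal B$ be the concentric open ball of radius $\eta$.

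Let $\mathcal M$ be invariant and $f'\in\mathcal M\cap\mathcal B$. By homogeneity, it suffices to prove (14) for the class of a vector $h\perp\mathcal M$ with $\|h\|=\eta$. Put

$$\delta=\operatorname{dist}(Ah,\mathcal M)+t\eta .$$

If $\delta>1/N$, take $y=h$, for which $\|Ay\|+t\|y\|\le(N\eta\|A\|+1)\delta$.

Otherwise let $b\in\mathcal M$ be the orthogonal projection of $A(f'+h)$. Then $\|b-A(f'+h)\|<\delta$ and $f'+h\in F_N$. We obtain $v\in\mathcal K(A,b)\subset\mathcal M$ with $\|v\|\le N$ and $\|b-Av\|\le N\delta$. The representative $y=f'+h-v$ satisfies

$$\|Ay\|\le(N+1)\delta,\qquad t\|y\|\le(\|f_*\|+2\eta+N)\,\delta/\eta .$$

These constants do not depend on $\mathcal M$, $h$ or $t$. ∎

Assume that $A$ is Krylov regularizable. By a *section* we mean the operator $T$ induced by $A$ on $\mathcal N/\mathcal L$, where $\mathcal L\subset\mathcal N$ are invariant and $\mathcal L$ meets $\mathcal B$.

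An invariant subspace of $T$ has the form $\mathcal M/\mathcal L$. It is $L$-regular for $T$, because $\mathcal M$ is $L$-regular for $A$ and passing to classes modulo $\mathcal L$ does not increase the left side of (14). The corresponding operators $T_0$ and $T_1$ are again sections.

Two applications of (15) show that the singular values of $A|_{\mathcal L}\oplus T\oplus A_{\mathcal H/\mathcal N}$ agree termwise with those of $A$ up to the factor $\gamma^2$. Thus $\sigma_j(T)\le\gamma^2\sigma_j$. Under (3) it also follows that

$$\#\{j:\ t\le\sigma_j(T)\le t'\}\le d\big(1+\log_2(\gamma^4t'/t)\big),\qquad 0<t\le t'. \tag{16}$$

The next lemma is the main step. It shows that a section whose norm is much larger than its spectral radius has many large singular values.

We use the triangularization theorem [16, Ch. 4]: every compact operator has a chain of invariant subspaces that is maximal among all chains of closed subspaces. Such a chain is closed under intersections and closed spans, and consecutive members differ by one dimension.

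**Lemma 8** *Let $c=1/(2\gamma^2)$. Let $T\ne0$ be a section, or the inverse of an invertible finite dimensional section. If $r(T)\le c^k\|T\|$ for an integer $k\ge0$, then*

$$\sigma_{2^k}(T)\ge(c/\gamma)^k\|T\|.$$

**Proof.** In finite dimension, inversion preserves the invariant subspaces and replaces the singular values by their reciprocals. So both classes of operators satisfy (15) for every invariant subspace, and both are closed under restrictions and quotients.

We argue by induction, the case $k=0$ being trivial. Let $k\ge1$ and $\|T\|=1$. In a maximal invariant chain, let $\mathcal M^-$ be the largest member on which $T$ has norm at most $c$. Let $\mathcal M$ be the intersection of all strictly larger members, and let $T_0,T_1$ refer to $\mathcal M$.

The orthogonal projections onto these larger members decrease strongly to the projection onto $\mathcal M$. Since $T$ is compact, $\|T_0\|\ge c$.

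The quotient $\mathcal M/\mathcal M^-$ has dimension at most one, and $T$ acts on it with norm at most $r(T)\le c$. By (15), $\|T_0\|\le\gamma c$. Again by (15), $1\le\gamma\max(\gamma c,\|T_1\|)$. Since $\gamma^2c<1$, we get $\|T_1\|\ge1/\gamma\ge c$.

Therefore $r(T_i)\le c^k\le c^{k-1}\|T_i\|$ for $i=0,1$. By induction, each $T_i$ has $2^{k-1}$ singular values not smaller than $c(c/\gamma)^{k-1}$. One more application of (15) completes the proof. ∎

**Theorem 9** *Assume that $\inf_j j^p\sigma_j=0$ for every $p>0$. If $A$ is Krylov regularizable, then its generalized eigenvectors span a dense subspace of $\mathcal H$.*

**Proof.** Let $\mathcal E$ be their closed span and suppose that $\mathcal E\ne\mathcal H$. The operator induced on $\mathcal H/\mathcal E$ is quasinilpotent, because $\mathcal E$ contains the range of every $\Pi_s$.

Take a maximal invariant chain from $\mathcal E$ to $\mathcal H$. The union of its proper members is dense. Otherwise its closure would have codimension one and $A$ would induce zero on the quotient, contradicting the density of the range.

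Hence some proper member $\mathcal L$ meets $\mathcal B$. The section $T$ on $\mathcal H/\mathcal L$ is quasinilpotent, and it is nonzero because the range is dense. Lemma 8 gives

$$\gamma^2\sigma_{2^k}\ge(c/\gamma)^k\|T\|\qquad\text{for all }k.$$

So $\sigma_j$ is bounded below by a positive multiple of a power of $j$, a contradiction. ∎

For example, an injective Volterra operator whose kernel, extended by zero, is $C^\infty$ on the closed square is never Krylov regularizable. This applies to the inverse heat equation, on which the poor performance of GMRES is known experimentally [7].

We can now prove the main result.

**Theorem 10** *Let $A$ be injective and compact, and assume (3). The following are equivalent.*

*(a) $A$ is Krylov regularizable.*

*(b) For some $\tau$, GMRES with the discrepancy principle is a regularization method.*

*(c) The resolvent condition (5) holds.*

*In this case all the conclusions of Theorem 4 hold.*

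**Proof.** Theorem 4 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. Assume (a).

The conclusion of Lemma 8 places $2^k$ singular values in an interval whose endpoints have ratio $(\gamma/c)^k$. By (16), such an interval contains only $O(k)$ singular values of a section or of its inverse. Hence there is $\Gamma\ge1$ such that

$$\|T\|\le\Gamma\,r(T),\qquad \|T^{-1}\|\le\Gamma\,r(T^{-1}). \tag{17}$$

The first bound holds for all sections, and the second for the invertible finite dimensional ones.

Let $\mathcal L_s$ be the range of $\Pi_s$. By Theorem 9, some $\mathcal L_{s_0}$ meets $\mathcal B$. For small $t$ consider the chain

$$\mathcal L_{s_0}\subset\mathcal L:=\mathcal L_{4\Gamma t}\subset\mathcal N:=\mathcal L_{t/(2\Gamma)}\subset\mathcal H.$$

We estimate $\|z(T-z)^{-1}\|$, with $t\le|z|\le2t$, for the operator $T$ induced on each of the four pieces.

On $\mathcal L_{s_0}$, $T$ is a fixed invertible matrix, and the norm is at most $1$ for small $t$. On $\mathcal L/\mathcal L_{s_0}$, (17) gives $\|T^{-1}\|\le1/(4t)$, so the norm is at most $1$. On $\mathcal H/\mathcal N$, (17) gives $\|T\|\le t/2$, so the norm is at most $2$.

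On $\mathcal N/\mathcal L$, (17) places all singular values in $[t/(2\Gamma^2),4\Gamma^2t]$. By (16), the dimension $n$ of this piece is bounded independently of $t$. Choose $s\in[t,2t]$ at distance at least $t/(2n+2)$ from the moduli of its eigenvalues. The inequality

$$\|(T-z)^{-1}\|\le\|T-z\|^{n-1}/|\det(T-z)|$$

bounds $\|z(T-z)^{-1}\|$ on $|z|=s$ independently of $t$.

Three applications of the second part of Lemma 6 now bound $\kappa(s)$ uniformly for small $t$. Since $\omega$ is finite at every positive argument, (5) follows. ∎

Some hypothesis on the singular values is needed. The integration operator $V$ on $L^2(0,1)$ has no eigenvalues, so it violates (5). Yet $V+V^*\ge0$, and approximating $(V+\delta)^{-1}b$ by its Neumann series shows that $V$ is Krylov regularizable.

### 4.1 Eigenvectors and singular vectors

**Corollary 11** *Let $A$ satisfy the hypotheses of Theorem 10.*

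*(i) Suppose that $A$ has infinitely many eigenvalues and $\sup_j|\lambda_{j+1}/\lambda_j|<1$. Then (a)–(c) hold if and only if the eigenvectors, in this order, form a Schauder basis.*

*(ii) Suppose that $\sigma_{j+1}/\sigma_j\to0$. Then (a)–(c) hold if and only if the matrices $[\langle\psi_j,\varphi_i\rangle]_{i,j\le n}$ have uniformly bounded inverses for large $n$.*

**Proof.** (i) Let $S_n$ be the Riesz projection of $\lambda_1,\dots,\lambda_n$. Assume (5), and take good radii $s\in[|\lambda_n|/4,|\lambda_n|/2]$ and $s'\in[2|\lambda_n|,4|\lambda_n|]$. Then

$$S_n=\Pi_{s'}+p(A)(\Pi_s-\Pi_{s'}),$$

where $p$ is a Lagrange polynomial with values $0$ or $1$ at the eigenvalues between the two circles. These are boundedly many, and their mutual distances are comparable with $|\lambda_n|$. By (6), $\sup_n\|S_n\|<\infty$. The eigenvectors are complete, so they form a Schauder basis.

Conversely, suppose that they form a basis. Every interval $[t,2t]$ contains an $s$ with $\big|s-|\lambda_j|\big|\ge c\max(s,|\lambda_j|)$ for all $j$, where $c>0$ is independent of $t$. For $|z|=s$ and $n=\operatorname{rank}\Pi_s$,

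$$z(z-A)^{-1}=I-S_n+\sum_{j\le n}\frac{z(S_j-S_{j-1})}{z-\lambda_j}+\sum_{j>n}\frac{\lambda_j(S_j-S_{j-1})}{z-\lambda_j}.$$

Both sums are dominated by a fixed geometric series, which gives (5).

(ii) Let $P_n$ be the orthogonal projection onto $\operatorname{span}\{\varphi_1,\dots,\varphi_n\}$. The matrix condition means that, for some $K$ and all large $n$,

$$\|u\|\le K\|P_nu\|\qquad\text{for }u\in\operatorname{span}\{\psi_1,\dots,\psi_n\}.$$

Assume (5) and take a good $s\asymp(\sigma_n\sigma_{n+1})^{1/2}$. For such $u$, (6) shows that $(I-\Pi_s)u$ and $\Pi_s(I-P_n)u$ have norms $o(1)\|u\|$. Hence $(1-o(1))\|u\|\le\|\Pi_s\|\|P_nu\|$, as required.

Conversely, let $K'=4K+2$ and $K'\sigma_{n+1}\le|z|\le\sigma_n/K'$. For $v\in\mathcal H$ put $v_0=P_nv$, $v_1=v-v_0$ and $a=\|Av_0\|+\|zv_1\|$. Then

$$a\le(2K+1)\|Av_0-zv_1\|,\qquad \|Av_1-zv_0\|\le a/K'.$$

Hence $|z|\|v\|\le a\le K'\|(A-z)v\|$, and the Fredholm alternative gives $\kappa(|z|)\le K'+1$.

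By (7), applied at the radii $(\sigma_n\sigma_{n+1})^{1/2}$, each remaining annulus $\sigma_n/K'<|z|<K'\sigma_n$ with $n$ large contains exactly one eigenvalue $\lambda_n$, and it is simple. By the maximum principle, $(z-\lambda_n)(A-z)^{-1}$ is bounded there uniformly in $n$. This gives (5). ∎

Part (ii) turns the mixing of singular vectors discussed in [12] into an exact criterion. It asks that the range and the null space of the truncated singular value expansions be uniformly transversal. For a single singular matrix, this transversality is the condition for consistent systems found by Brown and Walker [3].

## 5 The exponential kernels

Let $\alpha$ be real analytic and strictly monotone on $X=[0,\ell]$. On $L^2(X)$ consider

$$(Af)(x)=\int_Xe^{x\alpha(y)}f(y)\,dy. \tag{18}$$

After the usual affine identification of the two intervals, (2) is the case $\ell=\pi$, $\alpha(y)=\frac12\cos y$. We call this the BAART operator. Below, $C$ denotes constants independent of $n$.

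Since $\alpha'$ has finitely many zeros, all of finite order, $|\alpha(y)-\alpha(s)|\ge c|y-s|^\beta$ for some $c,\beta>0$. Hence, for each subinterval $J\subset X$, the function $s\mapsto\int_J\log|\alpha(y)-\alpha(s)|\,dy$ is finite and continuous on $X$. Factoring a nonzero polynomial $p$ into linear terms also gives, for each compact $K\subset\mathbb C$,

$$\frac1{|J|}\int_J\log|p|\,dy\ge\log\max_K|p|-C_{J,K}\deg p. \tag{19}$$

Let $\mathcal P_n$ be the polynomials of degree less than $n$. Let $\mathcal Q_n=\{p\circ\alpha:p\in\mathcal P_n\}$, and let $Q_n$ be the orthogonal projection onto $\mathcal Q_n$.

**Lemma 12** *The operators $A$ and $A^*$ are injective, and (3) holds. For $w\in L^2(X)$, $1\le k\le n$ and $p\in\mathcal P_n$,*

$$\operatorname{dist}(Aw,\mathcal P_n)+\operatorname{dist}(A^*w,\mathcal Q_n)\le C^n\|w\|/n!, \tag{20}$$

$$\|Q_kw\|\le C^nk!\,\big(\|Aw\|+\|w\|/n!\big), \tag{21}$$

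$$\|p\|\le C^n\|Q_np\|. \tag{22}$$

**Proof.** Expanding the exponential gives $Aw=\sum_j\langle w,\alpha^j\rangle x^j/j!$ and $A^*w=\sum_j\langle w,x^j\rangle\alpha^j/j!$. This proves (20). It also proves injectivity, because $\bigcup\mathcal P_n$ and $\bigcup\mathcal Q_n$ are dense.

Let $V$ be integration from $0$. Then $Aw=(Aw)(0)+VA(\alpha w)$, and the first term has rank one. Hence $\sigma_{j+d}\le\sigma_d(V)\|\alpha\|_\infty\sigma_j$, which gives (3) for large $d$.

By expansion in Legendre polynomials, the coefficients of $p\in\mathcal P_n$ are at most $C^n\|p\|$ in modulus. Since $\alpha$ is Lipschitz, they are also at most $C^n\|p\circ\alpha\|$. The first bound, applied to the Taylor polynomial of $Aw$, gives

$$|\langle w,\alpha^j\rangle|\le C^nj!\,(\|Aw\|+\|w\|/n!),\qquad j<n.$$

The second bound then gives (21).

For (22) we may take $p$ real and nonzero. Let $\theta=\prod(\alpha-\alpha(y_j))$, where the $y_j$ are the sign changes of $p$ inside $X$. Then $\theta\in\mathcal Q_n$, $\|\theta\|\le C^n$, and $p\theta$ has constant sign. Jensen's inequality and (19) give $|\int_X p\theta|\ge C^{-n}\|p\|$. ∎

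**Lemma 13** *We have $\omega(n^{-n})\le C^n$ for all $n\ge1$.*

**Proof.** For $\mathbf x,\mathbf y\in X^n$ let $K_n(\mathbf x;\mathbf y)=\det[e^{x_i\alpha(y_j)}]$, and let $\Delta$ denote the Vandermonde determinant. The Harish-Chandra-Itzykson-Zuber formula [11] states that

$$K_n(\mathbf x;\mathbf y)=\frac{\Delta(\mathbf x)\Delta(\alpha(\mathbf y))}{0!\,1!\cdots(n-1)!}\int e^{\operatorname{tr}(\operatorname{diag}(\mathbf x)\,W\operatorname{diag}(\alpha(\mathbf y))\,W^*)}\,dW, \tag{23}$$

where $dW$ is normalized Haar measure on the unitary group. The integral lies between $C^{-n}$ and $C^n$.

The operator $A$ is of trace class and has a continuous kernel, so Fredholm's formulas apply [18, Ch. 3 and 5]. Put $D_0=1$ and

$$D_n=\frac1{n!}\int_{X^n}K_n(\mathbf s;\mathbf s)\,d\mathbf s,\qquad D_n(x,y)=\frac1{n!}\int_{X^n}K_{n+1}(x,\mathbf s;y,\mathbf s)\,d\mathbf s .$$

Then $D(\zeta):=\sum_n(-\zeta)^nD_n=\prod_j(1-\zeta\lambda_j)$, and $(I-\zeta A)^{-1}-I$ has the kernel $\zeta\sum_n(-\zeta)^nD_n(x,y)/D(\zeta)$.

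Since $\alpha$ is monotone, (23) shows that the integrand of $D_{n+1}$ has constant sign. By Jensen's inequality,

$$\int_X\prod_{j=1}^n|y-s_j|\,|\alpha(y)-\alpha(s_j)|\,dy\ge C^{-n-1}.$$

Comparing the two integrals by (23), we obtain $|D_n(x,y)|\le C^{n+1}|D_{n+1}|$. Taking $\zeta=1/z$ gives

$$\kappa(s)\le2+\ell\prod_j\frac{s+C|\lambda_j|}{\big|s-|\lambda_j|\big|}.$$

The mean of the logarithm of this product over $t\le s\le2t$ is at most $C\sum_j\min(1,|\lambda_j|/t)$. By (20) and Weyl's inequality,

$$|\lambda_j|\le(\sigma_1\cdots\sigma_j)^{1/j}\le C^jj^{-j/2}.$$

For $t\ge n^{-n}$ and $j\ge3n$ this gives $|\lambda_j|/t\le C^jj^{-j/6}$. The sum is therefore at most $3n+C$. ∎

Fix $C_0>1$ with $\omega((2n)^{-2n})\le C_0^n$. For large $n$, the first condition in (10) then holds with $k=1$, $M=C_0^n$ and any $t\ge n^{-3n/2}$. Lemma 13 and (8) also show that, for exact data, $\rho_m\to0$ for every $f$.

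### 5.1 Divergence of the iterates

We shall show that bounded GMRES iterates are close to polynomials that match almost as many moments $\langle f,\alpha^j\rangle$ as they have coefficients. For the BAART operator this amounts to reconstructing a polynomial from cosine coefficients. The analogous reconstruction from Fourier coefficients is known to be exponentially unstable [1].

Let

$$\Lambda(y,s)=\log|y-s|+\log|\alpha(y)-\alpha(s)|,\qquad [\nu_1,\nu_2]=\iint\Lambda\,d\nu_1\,d\nu_2.$$

The difference of two distinct compactly supported probability measures of finite logarithmic energy has positive energy [17, Lemma I.1.8]. For such measures on $X$ it follows that $[\nu_1-\nu_2,\nu_1-\nu_2]<0$, provided both $[\nu_i,\nu_i]$ are finite. Together with upper semicontinuity, this shows that a unique probability measure $\mu$ on $X$ maximizes $[\mu,\mu]$. Define

$$U(z)=\int\log|z-s|\,d\mu(s),\qquad \Omega=\{z\in\mathbb C:\ U(z)<\max_XU\}.$$

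The set $\Omega$ is open and depends only on $\alpha$.

The next proof uses a classical argument on the zeros of extremal polynomials, see [8]. Zero distributions of exactly biorthogonal polynomials are studied in [13].

**Lemma 14** *Let $Z_n$ be polynomials of degree at most $n+o(n)$, bounded in $L^2(X)$, with $Z_n\perp\mathcal Q_{k_n}$ and $k_n=n-o(n)$. Then $Z_n\to0$ geometrically on compact subsets of $\Omega$. Moreover, the potential $\Lambda\mu(y)=\int\Lambda(y,s)\,d\mu(s)$ satisfies*

$$\Lambda\mu=\max_X\Lambda\mu\quad\text{on }\operatorname{supp}\mu. \tag{24}$$

**Proof.** We begin with a general estimate. Let $G$ be either of the kernels $\Lambda(y,s)$ and $\log|y-s|$. Let positive measures $\nu_n$ on $X$ converge weakly to $\nu$, let $\chi_n$ be nonzero polynomials of degree $o(n)$, and put $W_n=|\chi_n|e^{nG\nu_n}$. For compact $K\subset\mathbb C$, with $K\subset X$ if $G=\Lambda$, we claim that

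$$\limsup_{n\to\infty}\frac1n\log\frac{\max_KW_n}{\int_XW_n}\le\max_KG\nu-\max_XG\nu. \tag{25}$$

Normalize so that $\max_{K\cup X}|\chi_n|=1$. Upper semicontinuity of $G$ gives $\limsup\frac1n\log\max_KW_n\le\max_KG\nu$. For every subinterval $J$, Jensen's inequality and (19) give

$$\liminf\frac1n\log\int_XW_n\ge\frac1{|J|}\int_JG\nu .$$

These means tend to $\max_XG\nu$ when $J$ shrinks to a maximum point $y_0$ and has $y_0$ as an endpoint. To see this, note that $G\nu$ is subharmonic near $X$. By (19) and scaling, the mean of $\log|y-\zeta|$ over $J$ is at least $\log|y_0-\zeta|$ minus an absolute constant. So Fatou's lemma applies to the Riesz decomposition of $G\nu$. This proves (25).

We may take the $Z_n$ real and nonzero. Each has at least $k_n$ sign changes $y_j$ inside $X$, since otherwise $\prod(\alpha-\alpha(y_j))$ would contradict the orthogonality. Thus $Z_n=\chi_n\prod(y-y_j)$, where $\chi_n$ has degree $o(n)$ and constant sign on $X$. Pass to a subsequence along which the measures giving mass $1/n$ to each $y_j$ converge weakly to a probability measure $\nu$.

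Suppose that $\Lambda\nu<\max_X\Lambda\nu$ at a point of $\operatorname{supp}\nu$. This point has a closed interval $J$ as a neighbourhood in $X$ with $\max_J\Lambda\nu<\max_X\Lambda\nu$. The interval contains at least $cn$ of the $y_j$, for some $c>0$. Delete an even number $o(n)$ of these, so that fewer than $k_n$ points remain in total. Let $\theta_n=\prod(\alpha-\alpha(y_j))$, taken over the remaining points.

Then $\int_XZ_n\theta_n=0$, and $Z_n\theta_n$ has constant sign outside $J$. Hence

$$\int_X|Z_n\theta_n|\le2\int_J|Z_n\theta_n|.$$

But $|Z_n\theta_n|$ has the form $W_n$ with $G=\Lambda$, the deleted linear factors being absorbed in $\chi_n$. This contradicts (25) with $K=J$.

So $\Lambda\nu$ attains its maximum at every point of $\operatorname{supp}\nu$. Therefore $[\nu,\nu]$ is finite and $[\mu,\nu]\le[\nu,\nu]\le[\mu,\mu]$. This gives $[\mu-\nu,\mu-\nu]\ge0$, whence $\nu=\mu$. Nonzero sequences $Z_n$ exist by a dimension count, so (24) follows.

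Finally, every weak limit equals $\mu$. Thus (25), with $G=\log|y-s|$ and $W_n=|Z_n|$, gives the geometric decay. ∎

**Theorem 15** *Let $A$ be given by (18) and $b=Af$. If the GMRES iterates are bounded, then $f$ agrees almost everywhere on $\Omega\cap X$ with a function holomorphic in $\Omega$. If $\alpha$ is not affine, then $\Omega\cap X\ne\emptyset$ and $A$ is not Krylov regularizable. For the BAART operator, $\Omega\supset(0,\pi)$.*

**Proof.** Let $\|f\|=1$, and let $F_n$ be the first iterate with residual at most $n^{-n}$. Apply Proposition 3 with $k=1$, $M=C_0^n$, $\delta=0$ and $t=n^{-n}/(4M)$. Since the $F_n$ are bounded, we obtain $F_n=Av_n$ with $\|v_n\|\le C^nn^n$.

Put $l=\lceil n/\sqrt{\log n}\,\rceil$. Then $l=o(n)$, and $C^nn^{-l}\to0$ for every $C$. By (20) and (21), for large $n$,

$$\operatorname{dist}(F_n,\mathcal P_{n+l})\le C^nn^{-l},\qquad \|Q_{n-l}(f-F_n)\|\le C^nn^{-l}.$$

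By (22), $Q_{n-l}$ maps $\mathcal P_{n-l}$ onto $\mathcal Q_{n-l}$, with an inverse of norm at most $C^n$. We can therefore correct the nearest polynomial to $F_n$ and obtain

$$Y_n\in\mathcal P_{n+l},\qquad f-Y_n\perp\mathcal Q_{n-l},\qquad \|Y_n-F_n\|\to0.$$

The $Y_n$ are bounded, so they converge weakly to $f$. Lemma 14, applied to $Z_n=Y_{n+1}-Y_n$, shows that they also converge locally uniformly in $\Omega$. This proves the first assertion.

If $\Omega\cap X=\emptyset$, then $U$ is constant on $X$, so $\mu$ is the arcsine measure of $X$. By (24), the image of $\mu$ under $\alpha$ has constant logarithmic potential on $\alpha(X)$, so it is the arcsine measure of that interval. A monotone map carrying one arcsine measure to another is affine. For nonaffine $\alpha$ there are therefore solutions with unbounded iterates. By Theorems 4(ii) and 10, $A$ is not Krylov regularizable.

Now consider the BAART operator. Both endpoints belong to $\operatorname{supp}\mu$. Indeed, if $a=\min\operatorname{supp}\mu>0$, then $\Lambda(0,s)>\Lambda(a,s)$ for all $s\ge a$, which contradicts (24). The same argument applies at $\pi$. Write $\Lambda\mu=2U+H$, where

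$$H(y)=\int\Big(\log\sin\frac{y+s}2+\log\frac{\sin((y-s)/2)}{y-s}\Big)\,d\mu(s).$$

The function $H$ is strictly concave on $[0,\pi]$. Let $c=\max_X\Lambda\mu$, a finite value attained at both endpoints. For $0<y<\pi$,

$$2U(y)\le c-H(y)<c-\min(H(0),H(\pi))=2\max(U(0),U(\pi)).$$

Thus $y\in\Omega$. ∎

For the BAART operator, the iterates are therefore unbounded for every nonzero $C^\infty$ solution with compact support in $(0,\pi)$, although the residuals tend to zero. They are also unbounded for the Runge functions $1/(\varepsilon^2+(y-\pi/2)^2)$ with $\varepsilon$ small.

### 5.2 Analytic solutions

**Theorem 16** *Let $A$ be given by (18).*

*(i) There is $R_0>\ell$, depending only on $\alpha$ and $\ell$, such that the GMRES iterates for exact data converge whenever $f$ is holomorphic in $|z|<R_0$.*

*(ii) Let $f$ be entire of exponential type and $0<\varepsilon<1/4$. If GMRES is stopped at the first residual not exceeding $\delta^{1-\varepsilon}$, its error is $O(\delta^{1/2-2\varepsilon})$ as $\delta\to0$, uniformly in $\|b-Af\|\le\delta$.*

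*(iii) For the BAART operator and $f=\sin$, LSQR stopped by the same rule has error at least $c|\log\delta|^{-3/2}$, with $c>0$, for all small $\delta$ and all $\|b-Af\|\le\delta$. The same holds for the discrepancy principle with any sufficiently large $\tau$.*

**Proof.** Let $T_nf\in\mathcal P_n$ be the Taylor polynomial of $f$ at $0$. Choose $w\in\mathcal Q_n$ with $\langle w,\alpha^j\rangle=f^{(j)}(0)$ for $j<n$. The coefficient bound in the proof of Lemma 12 gives $\|w\|\le C^n\max_{j<n}|f^{(j)}(0)|$. The function $Aw$ has the same Taylor polynomial as $f$. Hence

$$E_1(f,n^{-n})\le\|f-T_nf\|+\frac{C^n}{n!}\max_{j<n}|f^{(j)}(0)|. \tag{26}$$

(i) Let $f$ be holomorphic near $|z|\le R$, where $R\ge2\ell$. By Cauchy's estimates, the right side of (26) is at most $e_n=(C_1/R)^n$ for large $n$, with $C_1$ independent of $f$ and $R$.

The numbers $a_n=4C_0^nn^{-n}e_n$ eventually decrease to zero, and $a_{n-1}/a_n=O(n)$. If $\rho_m=0$, then $f_m=f$. Otherwise, for large $m$, choose $n$ with $a_n<\rho_m\le a_{n-1}$; then $n\to\infty$ with $m$. Proposition 3, with $t=n^{-n}$ and $M=C_0^n$, gives

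$$\|f-f_m\|=O(nC_0^{4n}e_n).$$

This tends to zero if $R>C_1C_0^4$.

(ii) Here $|f^{(j)}(0)|\le C^{j+1}$. By (26) and Lemma 13, $E_1(f,t)\le t^{1-o(1)}$ and $\omega(t)\le t^{-o(1)}$ as $t\to0$. Take $M=\omega(\delta)$ and $t=\delta^{1/2}$. For small $\delta$ the iteration stops, by (8) with a good $s\in[\delta,2\delta]$, and (10) holds at the stopping index. Then (11) bounds the error by $\delta^{1/2-\varepsilon-o(1)}$.

(iii) The LSQR iterate is $A^*y_m$, where $y_m$ is the GMRES iterate for $AA^*y=b$, and the two residuals coincide. The operator $AA^*$ is injective, self-adjoint and satisfies (3). It has boundedly many eigenvalues in each interval $[t/2,4t]$, so it satisfies (5) with some constant $M$.

The vector

$$y=\sum_{\sigma_j>\delta/\|f\|}\sigma_j^{-1}\langle f,\varphi_j\rangle\psi_j$$

satisfies $\|y\|\le\|f\|^2/\delta$ and $\|b-AA^*y\|\le2\delta$. Let the stopping threshold be $\vartheta\ge16M\delta$. Apply (13) to $AA^*$ with noise level $\vartheta/(8M)$ and $\tau=8M$, and let $t\to\infty$. This gives $\|y_m\|\le C\|y\|\le C/\delta$.

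With $n=\lceil|\log\delta|\rceil$, (20) now yields $\operatorname{dist}(A^*y_m,\mathcal Q_n)\le C^n/n!$. The space $\mathcal Q_n$ is spanned by the functions $\cos jy$ with $j<n$. For even $j\ge2$, the $j$-th cosine coefficient of $\sin y$ on $[0,\pi]$ is $-4/(\pi(j^2-1))$. Hence $\operatorname{dist}(f,\mathcal Q_n)\ge cn^{-3/2}$, and the claim follows. ∎

## 6 Conclusion

When the singular values satisfy (3), the resolvent condition (5) decides whether an Arnoldi based method can regularize with a residual of the order of the noise. Whenever one such method does, GMRES with a sufficiently large discrepancy constant does too. The BAART operator fails the condition. The good results on (2) come from its entire solution, so that example should not be taken as evidence that these methods cope with nonnormality in general.

Three points are not settled here. We have not shown that convergence for all exact data alone implies (5). The negative part of Theorem 10 does not cover parameter rules whose residuals are much larger than $\delta$. Finally, there is a gap between the domain $\Omega$, where analyticity is necessary, and the disc of Theorem 16, where it is sufficient.
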